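\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\ba}{{\bm{\alpha}}}
\newcommand{\bw}{{\bm{\omega}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\res}{\|R\|_{\infty,X_n^h}}

\begin{document}

\title{Kernel-Uniform Convergence Acceleration for\\ Sparse Probabilistic Richardson Extrapolation}
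\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Sparse Probabilistic Richardson Extrapolation} estimates the continuum limit of a simulator by fitting a Gaussian process to a few coarse runs.
Its existing guarantee bounds the error by a Hilbert space norm of a residual, for a kernel and an index set that are fixed in advance.
That norm can be infinite, or can fail to decay.
This paper replaces it by the largest value of the residual on the design, which gives the optimal rate with no smoothness assumption on the residual.
For almost every design, one constant serves for all kernels with a monotone spectral density, including Mat\'ern and Gaussian kernels with arbitrary smoothness, length scales and nugget.
The kernel may therefore be learned, and one extra simulation allows the index set to be learned too.
After a small random perturbation of any unisolvent design, the bound holds with high probability for each stationary kernel, with an explicit kernel-independent constant.
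Some care over the design is necessary: unisolvency alone suffices for the Mat\'ern-$\nu$ kernel if and only if $\nu<2$, and the Gaussian kernel can converge more slowly than the simulator itself.
\end{abstract}

\section{Introduction}

Predictions from a mathematical model are usually obtained by discretising it, and for a detailed model the available computer time may not permit a fine discretisation.
Write $\bx\in[0,\infty)^d$ for the step sizes, mesh widths and tolerances of a simulator, and $f(\bx)$ for its output.
The quantity of scientific interest is $f(\bo)$, and it has to be inferred from a small number $n$ of runs with $\bx\neq\bo$.

The classical remedy is to fit a polynomial to these runs and report its intercept \citep{richardson,liem}.
\citet{gre} used a Gaussian process (GP) instead, which adds error bars, model selection and experimental design, but their guarantees call for a very large $n$ when $d$ is large.
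\citet{spre} overcame this with \emph{Sparse Probabilistic Richardson Extrapolation} (SPRE), in which the mean of the GP is built from a small set $A$ of monomials.
Their main theorem needs only $n\geq|A|$, and bounds the error by the reproducing kernel Hilbert space (RKHS) norm of the residual $R$ that the monomials leave unexplained.

Two gaps remain.
Polynomial extrapolation has an error of the same order as $R$ itself, whereas the RKHS norm of $R$ is of strictly larger order for every continuous kernel, and for the Gaussian kernel it need not decay at all.
The polynomial rate was recovered in \citet{spre} only when $n=|A|$, in which case the kernel has no effect, and for the white noise kernel on a particular discrete domain.
In addition, the theory treats the kernel and $A$ as given, although in practice both are estimated.
This raises the question: \emph{does SPRE attain the polynomial rate for the kernels in common use, and does it still do so when the model is learned?}

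We show that it does, apart from exceptional designs on which it can fail badly.
Our main result, Theorem~\ref{thm:main}, gives the polynomial rate for every design that satisfies an explicit generic condition, with one constant for an entire nonparametric class of kernels.
Theorem~\ref{thm:matern} identifies the Mat\'ern kernels for which the condition can be dropped.
Theorem~\ref{thm:random} covers all stationary kernels by randomising the design, and Theorem~\ref{thm:learn} covers selection of $A$ by cross-validation.

Section~\ref{sec:background} fixes the setting and recalls the known guarantees.
The new results appear in Section~\ref{sec:methods}, and Section~\ref{sec:discussion} relates them to the literature.
All proofs are given in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

We describe the setting in Section~\ref{sec:setup}, and the two results against which ours should be measured in Sections~\ref{sec:mre} and~\ref{sec:spre}.

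\subsection{Set-Up}\label{sec:setup}

\subsubsection{Notation}

An \emph{index set} is a finite set $A\subset\mathbb{N}_0^d$ that contains $\bo$.
We write $m=|A|$ for its size, $s=\max_{\ba\in A}|\ba|$ for its degree, and $\cP_A$ for the span of the monomials $\bx^\ba$, $\ba\in A$.
A \emph{design} is a set $X_n=\{\bx_i\}_{i=1}^n$ of distinct non-zero points, and $X_n^h=\{h\bx_i\}_{i=1}^n$.
The design is $\cP_A$-\emph{unisolvent} if the $n\times m$ matrix $\mathbf{V}_A=[\bx_i^\ba]$ has rank $m$.
The Euclidean norm is $\|\cdot\|$, the coordinatewise product of vectors is $\circ$, and $\|g\|_{\infty,S}=\sup_{S}|g|$.

\subsubsection{Standing Assumptions on the Simulator}

The simulator is a function $f:\cX\to\mathbb{R}$ with $\bo\in\cX\subset[0,\infty)^d$.
The domain may be discrete, and $h$ always denotes a number in $(0,1]$ for which $\cX_h:=h\cX\subset\cX$.
We write
\begin{equation}\label{eq:expansion}
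f=p+R,\qquad p=\sum_{\ba\in A}\beta_\ba\bx^\ba,\qquad R(\bo)=0 .
\end{equation}
\citet{spre} assume that $R(\bx)=o(f(\bx)-f(\bo))$ as $\bx\to\bo$.
Our inequalities do not need this, but it is what makes an error of order $\res$ an \emph{acceleration}.

\subsubsection{Kernels}

All kernels are real, symmetric and strictly positive definite.
We call $k$ \emph{stationary} if
\begin{equation}\label{eq:bochner}
k(\bx,\by)=\int_{\mathbb{R}^d}e^{\ii\bw\cdot(\bx-\by)}\dd\mu(\bw)+\tau^2\delta_{\bx,\by}
\end{equation}
for a finite symmetric measure $\mu$ and a nugget $\tau^2\geq0$.
By Bochner's theorem this includes every continuous translation-invariant kernel on $\mathbb{R}^d$.

\begin{definition}[Spectrally monotone kernels]
For $\kappa\geq1$, the class $\cK_\kappa$ consists of the stationary kernels for which $\mu$ has a density $\rho$ satisfying $\rho(\bw)\leq\kappa\,\rho(\bt\circ\bw)$ for all $\bw\in\mathbb{R}^d$ and all $\bt\in T:=[\frac12,1]^d$.
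\end{definition}

Each $\cK_\kappa$ is closed under positive linear combinations and under separate rescaling of the coordinates.
The class $\cK_1$ contains the white noise, Gaussian, Mat\'ern, rational quadratic and powered exponential kernels and their tensor product versions, with any parameters and any nugget, since their spectral densities are non-increasing in each $|\omega_j|$.
A kernel whose spectral density is within constant factors of one of these lies in some $\cK_\kappa$.

For $0<\nu<\infty$, the \emph{Mat\'ern-$\nu$ kernel} with length scale $\ell$ has $\tau=0$ and $\rho(\bw)\propto(\ell^{-2}+\|\bw\|^2)^{-\nu-d/2}$.
By convention, $\nu=0$ refers to white noise and $\nu=\infty$ to the Gaussian kernel $\sigma^2\exp(-\|\bx-\by\|^2/\ell^2)$.

\subsection{Multivariate Richardson Extrapolation}\label{sec:mre}

Multivariate Richardson extrapolation (MRE) takes a unisolvent design with $n=m$, interpolates $f$ on $X_n^h$ from $\cP_A$, and returns the value at $\bo$.
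The weights that it gives to the data do not depend on $h$, so its error is $O(\res)$; see \citet[Theorem 1]{spre}.

No method that uses the same data can do better in general.
Indeed, let $a>0$ and $b=\min_i\|h\bx_i\|^a$.
The functions $0$ and $\max\{0,b-\|\bx\|^a\}$ both satisfy \eqref{eq:expansion} with $|R(\bx)|\leq\|\bx\|^a$ and agree on $X_n^h$, yet they differ by $b\asymp h^a$ at $\bo$.

\subsection{Sparse Probabilistic Richardson Extrapolation}\label{sec:spre}

SPRE models $f$ as a GP with covariance $k$ and with a flat prior on a mean function in $\cP_A$.
This is universal kriging \citep{stein}.
Given data on a $\cP_A$-unisolvent design $X_n^h$, the posterior mean at $\bo$ is
\[
\hat f_{k,A}^h=\sum_{i=1}^nu_if(h\bx_i),
\]
where $\mathbf{u}$ is the unique minimiser of
\begin{equation}\label{eq:kriging}
k(\bo,\bo)-2\sum_iu_ik(\bo,h\bx_i)+\sum_{i,j}u_iu_jk(h\bx_i,h\bx_j)
\end{equation}
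subject to $\sum_iu_ig(h\bx_i)=g(\bo)$ for all $g\in\cP_A$.
The minimum value is the posterior variance.
With $\cH_k$ denoting the RKHS of $k$, the main result of \citet[Theorem 3]{spre} reads as follows.

\begin{theorem}[Oates, Howey and Karvonen]\label{thm:old}
Let $X_n$ be $\cP_A$-unisolvent, let $k$ be bounded and let $R\in\cH_k(\cX)$. Then
\[
|f(\bo)-\hat f_{k,A}^h|\leq C_{h,k}\|R\|_{\cH_k(\cX_h)},\qquad\text{where }\sup_hC_{h,k}<\infty .
\]
\end{theorem}

Their Theorem 4 adds that $C_{h,k}=O(h^q)$ if $k$ is translation-invariant with $2q$ continuous derivatives at the origin and $\{|\ba|<2q\}\subseteq A$.
The limits of these results are visible on $\cX=[0,1]^d$.
For the white noise kernel, $R\in\cH_k(\cX)$ forces $R$ to vanish off a countable set.
For the Gaussian kernel, the elements of the RKHS are analytic, so $\|R\|_{\cH_k(\cX_h)}$ is constant in $h$.
With $A=\{|\ba|<2q\}$ one then obtains the rate $h^q$, whereas MRE achieves $h^{2q}$.

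\section{Methods}\label{sec:methods}

We leave the estimator unchanged and study its weights.
Exactness on $\cP_A$ gives
\begin{equation}\label{eq:lebesgue}
|f(\bo)-\hat f_{k,A}^h|\leq\Lambda\,\res,\qquad\Lambda:=\sum_{i=1}^n|u_i| ,
\end{equation}
and $\Lambda$ is the smallest constant for which this holds for all $R$.
The difficulty is that, when $n>m$, the weights depend on $h$ and $k$ through a matrix which, for continuous $k$, becomes singular as $h\to0$.

\subsection{Convergence Acceleration}

The main result requires a condition on the design that amounts to checking finitely many determinants.

\begin{definition}[General position]\label{def:gp}
A design $X_n$ with $n\geq m$ is in \emph{general position for $A$} if
\begin{enumerate}
\item[(i)] for each $j$, the $j$th coordinates of $\bo,\bx_1,\dots,\bx_n$ are distinct;
\item[(ii)] $\mathbf{V}_B$ is invertible whenever $A\subseteq B\subseteq A\cup\{|\ba|\leq n\}$ and $|B|=n$.
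\end{enumerate}
\end{definition}

The designs that fail this condition form the zero set of a non-zero polynomial, so almost every design satisfies it.
Such a polynomial cannot vanish on a product of infinite sets, so suitable designs also exist in discrete domains such as $\{1,\frac12,\frac13,\dots\}^d$.
When $d=1$, every design with $n\geq m$ qualifies, by Descartes' rule of signs.
The next two results are proved in Appendix~\ref{app:main}.

\begin{theorem}[Kernel-uniform convergence acceleration]\label{thm:main}
Let $X_n$ be in general position for $A$.
There is a constant $C$, depending only on $A$ and $X_n$, such that for every $\kappa\geq1$, every $h$ and every $f$ of the form \eqref{eq:expansion},
\begin{equation}\label{eq:main}
\underbrace{\sup_{k\in\cK_\kappa}|f(\bo)-\hat f_{k,A}^h|}_{\text{\normalfont error for the worst kernel}}
\;\leq\;C\sqrt\kappa\;\underbrace{\res}_{\text{\normalfont rate of MRE}} .
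\end{equation}
\end{theorem}

No regularity of $R$ is assumed, and the minimum sample size is still $m$.
Because of the supremum, \eqref{eq:main} remains valid when the smoothness, the $d$ length scales and the nugget are chosen from the data by any rule at all.

\begin{remark}[Comparison with Theorem~\ref{thm:old}]
If $R\in\cH_k(\cX)$, then the reproducing property and $R(\bo)=0$ give
\[
\res\leq\max_i\{2k(\bo,\bo)-2k(\bo,h\bx_i)\}^{1/2}\,\|R\|_{\cH_k(\cX_h)} .
\]
Thus \eqref{eq:main} implies the conclusion of Theorem~\ref{thm:old}, with $C_{h,k}\to0$ whenever $k$ is continuous.
In the Gaussian example of Section~\ref{sec:spre} it doubles the order, from $h^q$ to $h^{2q}$.
\end{remark}

A smooth kernel can also use surplus data to make up for monomials that are missing from $A$.

\begin{corollary}[Further acceleration]\label{cor:extra}
Let $X_n$ be in general position for $A$, and let $q\in\mathbb{N}$ satisfy $|A\cup\{|\ba|<q\}|\leq n$.
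Fix $k\in\cK_\kappa$ with $\tau=0$ and $\int\|\bw\|^{2q}\rho(\bw)\dd\bw<\infty$.
Then the posterior standard deviation at $\bo$ is $O(h^q)$.
If $f$ is the sum of an arbitrary polynomial and a term bounded by a multiple of $\|\bx\|^q$ near $\bo$, then $|f(\bo)-\hat f_{k,A}^h|=O(h^q)$.
\end{corollary}

In contrast to \citet[Theorem 4]{spre}, this requires neither membership of the RKHS nor that $A$ contain any non-zero index.

\subsection{Arbitrary Unisolvent Designs}

General position is stronger than the unisolvency assumed in Theorem~\ref{thm:old}.
The following result, proved in Appendix~\ref{app:matern}, shows that the strengthening is unnecessary for rough kernels and that it cannot simply be removed for smooth ones.

\begin{theorem}[The threshold $\nu=2$]\label{thm:matern}
Let $k$ be a Mat\'ern-$\nu$ kernel.
\begin{enumerate}
\item[(a)] Let $0\leq\nu<2$ and let $X_n$ be $\cP_A$-unisolvent.
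Then $|f(\bo)-\hat f_{k,A}^h|\leq C\res$ for all $f$, $h$ and $\ell$, where $C$ depends only on $\nu$, $A$ and $X_n$.
\item[(b)] Let $2\leq\nu\leq\infty$, $\ell=1$, $\cX=[0,1]^2$, $A=\{(0,0),(2,0),(0,2)\}$ and
\[
X_6=\left\{\left(t,\tfrac{1+t^2}{2}\right):t=\tfrac16,\tfrac26,\dots,1\right\},\qquad p(\bx)=\|\bx\|^2,\qquad R(\bx)=x_2^3e^{-\|\bx\|^2}.
\]
The hypotheses of Theorem~\ref{thm:old} hold, the simulator has error of order $h^2$, and the residual has order $h^3$.
However, $e_h:=|f(\bo)-\hat f_{k,A}^h|$ satisfies $e_h/h^3\to\infty$ as $h\to0$.
If $\nu>\frac52$ then $e_h/h^2\to\infty$, and if $\nu>3$ then $\liminf_{h\to0}e_h/h>0$.
\end{enumerate}
\end{theorem}

Part (a) covers three of the four kernels used by \citet{spre}, under their own assumption on the design.
For the fourth, the Gaussian, part (b) shows that SPRE can reduce a second-order simulator to first order.
This does not contradict the inequality in Theorem~\ref{thm:old}, but it shows that the hypotheses of that theorem do not guarantee acceleration.

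\subsection{Arbitrary Stationary Kernels}

The constant in Theorem~\ref{thm:main} is not explicit, and the spectral measure is restricted.
Both restrictions can be lifted by moving each design point a small random distance towards the origin.
The proof is in Appendix~\ref{app:random}.

\begin{theorem}[Acceleration for every stationary kernel]\label{thm:random}
There is an absolute constant $C_0$ with the following property.
Let $\cX=[0,1]^d$, let $\{\bz_i\}_{i=1}^n\subset\cX$ be any $\cP_A$-unisolvent design, and let $\eta,\delta\in(0,1)$.
Put $\bx_i=t_i\bz_i$, where the $t_i$ are independent and uniform on $[1-\eta,1]$.
Then for each stationary kernel $k$ and each $h$, with probability at least $1-\delta$, every $f$ of the form \eqref{eq:expansion} satisfies
\begin{equation}\label{eq:random}
|f(\bo)-\hat f_{k,A}^h|\;\leq\;\underbrace{n\left(\frac{C_0\,n}{\eta\,\delta}\right)^{n-m+s}}_{\text{\normalfont free of $k$, $h$, $d$ and $\{\bz_i\}$}}\;\res .
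\end{equation}
For any $n\geq m>s\geq1$, the power of $1/\eta$ in \eqref{eq:random} cannot be reduced.
\end{theorem}

The exponent involves only the degree $s$ and the surplus $n-m$.
If these are fixed then, because $m\leq(d+1)^s$, the constant as well as the sample size is polynomial in $d$.
Taking $h=2^{-j}$ and $\delta=j^{-2}$, the Borel--Cantelli lemma shows that one draw of the design almost surely attains the rate of MRE along this sequence, up to a factor $\log^{2(n-m+s)}(1/h)$.

\begin{remark}[The exceptional event must depend on the kernel]
The supremum in \eqref{eq:main} cannot be extended to all stationary kernels.
Take $d=1$, $A=\{0\}$, $X_2=\{x_1,x_2\}$, $h=1$ and $k(x,y)=\cos(2\omega(x-y))+\tau^2\delta_{x,y}$.
Minimising \eqref{eq:kriging} and letting $\tau\to0$ gives
\[
u_1\to\frac12+\frac{\sin(\omega(x_2+x_1))}{2\sin(\omega(x_2-x_1))}
\]
whenever the denominator is non-zero.
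This is unbounded in $\omega$ unless $(x_2+x_1)/(x_2-x_1)$ is an integer.
\end{remark}

\subsection{Learning the Index Set}

\citet{spre} compare index sets $B$ through the leave-one-out criterion
\[
L(B)=\inf_{\theta}\sum_{i=1}^n\left\{\frac12\log(2\pi\sigma_i^2)+\frac{(f(h\bx_i)-\mu_i)^2}{2\sigma_i^2}\right\}\in[-\infty,\infty).
\]
Here $\mu_i$ and $\sigma_i^2$ are the posterior mean and variance at $h\bx_i$ given the other $n-1$ data, for the index set $B$ and a kernel $k_\theta$.
We take $k_\theta$ to be the Mat\'ern-$\nu$ kernel for a fixed $\nu\in[0,1)$, with $\theta$ ranging over all amplitudes and length scales.
This includes the white noise and Mat\'ern-$\frac12$ kernels, the two for which they observed stable selection.
The following is proved in Appendix~\ref{app:learn}.

\begin{theorem}[Acceleration with a learned model]\label{thm:learn}
Let $\mathcal{A}$ be a finite family of index sets, each of size at most $n-1$, and let $\hat A$ be any minimiser of $L$ over $\mathcal{A}$.
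Fix $A\in\mathcal{A}$ and $p\in\cP_A$.
For every design outside the zero set of a non-zero polynomial, which depends on $p$ and $\mathcal{A}$, there are $C,h_0>0$ such that
\[
\sup_{k\in\cK_\kappa}|f(\bo)-\hat f_{k,\hat A}^h|\leq C\sqrt\kappa\,\res
\]
for all $\kappa\geq1$, all $h\leq h_0$ and all $f=p+R$ with $R(\bo)=0$.
Moreover, if $\beta_\ba\neq0$ and $\res=o(h^{|\ba|})$, then $\ba\in\hat A$ for all small $h$.
\end{theorem}

Thus $n=m+1$ simulations suffice to match the rate of MRE with the true index set, however many candidates $\mathcal{A}$ contains.
This is the smallest $n$ for which $L(A)$ is defined.

\section{Discussion}\label{sec:discussion}

On a generic design, the rate of SPRE is never worse than that of polynomial extrapolation, whichever spectrally monotone kernel is used and however it is tuned.
A smooth kernel on a structured design is less safe, and a small random perturbation of the design removes the danger with high probability.

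\paragraph{Related Work}
The closest results are Theorems 1, 3 and 4 and Proposition 1 of \citet{spre}.
Shrinking a design is equivalent to flattening the kernel, and flat limits have been studied extensively \citep{driscoll,larsson,lee,song,barthelme}.
Those papers identify the limit for a fixed kernel shape, usually on designs that are unisolvent for a full polynomial space.
They also show that degenerate designs can cause divergence, and points on lines and conics are standard test cases there.
Without a trend the Gaussian interpolant never diverges \citep{schaback}, so Theorem~\ref{thm:matern}(b) shows that a sparse trend destroys this property.
\citet[Theorem 10]{davydov} prove that optimal Sobolev weights converge when there is a unique polynomially exact formula.
We use their device of comparison with such a formula.
We are not aware of earlier bounds that hold uniformly over a class such as $\cK_\kappa$, or that are independent of the stationary kernel.

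The other tools have the following origins.
Theorem~\ref{thm:main} is in the spirit of the Dikin--Stewart--Todd theorem, by which least squares solutions are bounded uniformly over diagonal weights \citep{stewart,forsgren}.
Lemma~\ref{lem:det} is a kriging version of Jacobi's representation of a least squares solution as an average of interpolants \citep{bental,derezinski}.
Theorem~\ref{thm:random} combines it with the inequality of \citet{nazarov}, and is a smoothed analysis in the sense of \citet{spielman}.
The leave-one-out identities that we use are due to \citet{dubrule}.

\paragraph{Future Research Directions}
Our results concern stationary kernels in exact arithmetic, whereas Theorem~\ref{thm:old} also applies to non-stationary kernels.
Theorem~\ref{thm:learn} assumes that $L$ is minimised over $\mathcal{A}$, so it does not cover the cheaper stepwise search of \citet{spre}.
Nor does it cover the use of a smooth kernel inside $L$.
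These questions, and the coverage of the credible intervals, are left open.

\appendix
\section*{Supplementary Material}

\section{Proofs}\label{app:proofs}

Appendix~\ref{app:prelim} collects three lemmas. The theorems are then proved in the order in which they were stated.

\subsection{Definitions and Technical Lemmas}\label{app:prelim}

Put $\bx_0=\bo$ and $r=n-m$.
For $v,v'\in\mathbb{R}^{n+1}$, indexed from $0$, define
\[
v(g)=\sum_{i=0}^nv_ig(\bx_i),\qquad\hat v(\bw)=\sum_{i=0}^nv_ie^{\ii\bw\cdot\bx_i},\qquad Q(v,v')=\sum_{i,j=0}^nv_iv_j'k(h\bx_i,h\bx_j),
\]
and $Q(v)=Q(v,v)$.
Among the vectors that annihilate $\cP_A$, let $\cV$ be those with $v_0=1$ and let $\cC$ be those with $v_0=0$.
We call the elements of $\cC$ \emph{contrasts}.
Since $\cP_A$ is invariant under dilation, \eqref{eq:kriging} says that $v^*=(1,-u_1,\dots,-u_n)$ minimises $Q$ over $\cV$.
Equivalently, $v^*$ is the unique element of $\cV$ with
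\begin{equation}\label{eq:normal}
Q(v^*,c)=0\quad\text{for all }c\in\cC .
\end{equation}
The error is $f(\bo)-\hat f_{k,A}^h=v^*(f(h\,\cdot))=v^*(R(h\,\cdot))$.

Replacing $k$ by $k(h\,\cdot,h\,\cdot)$ preserves stationarity and membership of $\cK_\kappa$.
When proving a bound that does not depend on the kernel we may therefore take $h=1$, and then
\begin{equation}\label{eq:Q}
Q(v)=\int|\hat v(\bw)|^2\dd\mu(\bw)+\tau^2\|v\|^2 .
\end{equation}
Constants $C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line.

\subsubsection{Diagonalising the Variance}

The first lemma shows that every kernel in $\cK_\kappa$ is equivalent, on the design, to a diagonal form in the moments $v(\bx^\ba)$.
Write $\bar\bw=(\min\{|\omega_j|,1\})_{j=1}^d$.

\begin{lemma}[Uniform diagonalisation]\label{lem:diag}
Let $X_n$ satisfy Definition~\ref{def:gp}(i), let $k\in\cK_\kappa$ and $h=1$, and put $w_\ba=\tau^2+\int\bar\bw^{2\ba}\rho(\bw)\dd\bw>0$.
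Then, with constants depending only on $X_n$,
\[
Q(v)\lesssim\sum_{|\ba|\leq n}w_\ba\,v(\bx^\ba)^2\lesssim\kappa\,Q(v)\qquad\text{for all }v\in\mathbb{R}^{n+1}.
\]
\end{lemma}

\begin{proof}
Let $S_\bw(v)=\sum_{|\ba|\leq n}\bar\bw^{2\ba}v(\bx^\ba)^2$. We claim that, uniformly in $\bw$,
\begin{equation}\label{eq:pointwise}
|\hat v(\bw)|^2\lesssim S_\bw(v)\lesssim\int_T|\hat v(\bt\circ\bw)|^2\dd\bt .
\end{equation}
Choose $j$ so that $\lambda:=|\omega_j|$ is maximal.
The $j$th coordinates of $\bx_0,\dots,\bx_n$ are distinct, so their univariate Vandermonde matrix is invertible.
Keeping only the monomials $1,x_j,\dots,x_j^n$ for the lower bound, we get
\begin{equation}\label{eq:S}
\min\{\lambda,1\}^{2n}\|v\|^2\lesssim S_\bw(v)\lesssim\|v\|^2 .
\end{equation}

Suppose that $\lambda\leq1$. By Taylor's theorem, uniformly for $\bt\in T$,
\[
\hat v(\bt\circ\bw)=\sum_{|\ba|\leq n}\frac{\ii^{|\ba|}}{\ba!}\,\bw^\ba v(\bx^\ba)\,\bt^\ba+O(\lambda^{n+1}\|v\|).
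\]
By \eqref{eq:S} the remainder is $O(\lambda S_\bw(v)^{1/2})$.
The sum is a polynomial in $\bt$ of degree at most $n$.
All norms on such polynomials are equivalent, so its supremum norm and its $L^2$ norm on $T$ are both comparable to $S_\bw(v)^{1/2}$.
As $(1,\dots,1)\in T$, this proves \eqref{eq:pointwise} for $\lambda\leq\lambda_0$, where $\lambda_0>0$ depends only on $X_n$.

Now suppose that $\lambda\geq\lambda_0$.
Then $S_\bw(v)\asymp\|v\|^2$ by \eqref{eq:S}, which gives the first inequality in \eqref{eq:pointwise}.
For the second, fix all coordinates of $\bt$ except $t_j$.
Then $\hat v(\bt\circ\bw)=\sum_i\zeta_iv_i\exp(\ii t_j\omega_jx_{i,j})$ with $|\zeta_i|=1$.
The Gram matrix of these $n+1$ exponentials in $L^2[\frac12,1]$ is positive definite for $\omega_j\neq0$, is continuous in $\omega_j$, and tends to $\frac12\mathbf{I}$ as $|\omega_j|\to\infty$.
Its least eigenvalue is therefore bounded away from zero on $|\omega_j|\geq\lambda_0$.
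Hence $\int_T|\hat v(\bt\circ\bw)|^2\dd\bt\gtrsim\|v\|^2$, and \eqref{eq:pointwise} is proved.

Integrate \eqref{eq:pointwise} against $\rho$.
On the right, the definition of $\cK_\kappa$ and the substitution $\bm{\xi}=\bt\circ\bw$ give
\[
\int_T\!\int|\hat v(\bt\circ\bw)|^2\rho(\bw)\dd\bw\dd\bt\leq\kappa\int_T\frac{\mathrm{d}\bt}{t_1\cdots t_d}\int|\hat v(\bm{\xi})|^2\rho(\bm{\xi})\dd\bm{\xi}\leq\kappa\int|\hat v|^2\rho .
\]
Finally, $\tau^2\|v\|^2\asymp\tau^2\sum_{|\ba|\leq n}v(\bx^\ba)^2$ by \eqref{eq:S} with $\bw=(1,\dots,1)$.
Adding the two contributions in \eqref{eq:Q} completes the proof.
\end{proof}

\subsubsection{A Determinantal Bound for the Weights}

For $\Omega=(\bw_1,\dots,\bw_r)$, let $\mathbf{W}(\Omega)$ be the $(n+1)\times n$ matrix whose $i$th row, $i=0,\dots,n$, lists $\bx_i^\ba$ for $\ba\in A$ and then $e^{\ii\bw_l\cdot\bx_i}$ for $l=1,\dots,r$.
Let $\Delta_i(\Omega)$ be $(-1)^i$ times the determinant left after deleting row $i$.
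Integrals over $\Omega$ are omitted when $r=0$.

\begin{lemma}[Kriging as an average of interpolation rules]\label{lem:det}
Let $X_n$ be $\cP_A$-unisolvent, let $k$ be stationary with $\tau=0$, and let $h=1$. Then $\int|\Delta_0|^2\dd\mu^{\otimes r}>0$ and
\[
u_i^2\leq\frac{\int|\Delta_i|^2\dd\mu^{\otimes r}}{\int|\Delta_0|^2\dd\mu^{\otimes r}},\qquad i=1,\dots,n .
\]
\end{lemma}

\begin{proof}
Write $\mathbf{e}(\bw)=(e^{\ii\bw\cdot\bx_i})_{i=1}^n$.
Since $k$ is strictly positive definite, the vectors $\mathbf{e}(\bw)$ with $\bw\in\operatorname{supp}\mu$ span $\mathbb{C}^n$.
Some $r$ of them therefore complete the columns of $\mathbf{V}_A$ to a basis.
By continuity, $\int|\Delta_0|^2\dd\mu^{\otimes r}>0$.

Define $\tilde v_i=\int\Delta_i\overline{\Delta_0}\dd\mu^{\otimes r}$.
By Laplace expansion, $\sum_i\Delta_i(\Omega)g(\bx_i)=\det[g,\mathbf{W}(\Omega)]$, where the first column lists the values of $g$.
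Hence $\tilde v$ annihilates $\cP_A$.
For $c\in\cC$, extending $Q$ bilinearly to complex vectors,
\[
Q(\tilde v,c)=\int\det[e^{\ii\bw_0\cdot\bx},\mathbf{W}(\Omega)]\;\overline{\hat c(\bw_0)\Delta_0(\Omega)}\dd\mu^{\otimes(r+1)}(\bw_0,\Omega).
\]
The determinant is alternating in $\bw_0,\dots,\bw_r$, so we may replace $\hat c(\bw_0)\Delta_0(\Omega)$ by its antisymmetrisation.
This product is a multilinear form in $\mathbf{e}(\bw_0),\dots,\mathbf{e}(\bw_r)$, and the form vanishes when any argument lies in the column space of $\mathbf{V}_A$.
Its antisymmetrisation is thus an alternating $(r+1)$-linear form on a quotient space of dimension $r$, and so is zero.
Therefore $Q(\tilde v,c)=0$.
By \eqref{eq:normal}, $v^*=\operatorname{Re}\tilde v/\tilde v_0$, and the Cauchy--Schwarz inequality gives the result.
\end{proof}

\subsubsection{The Tur\'an--Nazarov Inequality}

We use the following theorem of \citet{nazarov}.
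There is an absolute constant $C_1\geq1$ such that, if $g(t)=\sum_{l=0}^Ma_le^{\ii\lambda_lt}$ with $a_l\in\mathbb{C}$ and $\lambda_l\in\mathbb{R}$, and if $E\subset[0,1]$ has Lebesgue measure $|E|>0$, then
\begin{equation}\label{eq:nazarov}
\|g\|_{\infty,[0,1]}\leq(C_1/|E|)^M\|g\|_{\infty,E}.
\end{equation}
The essential point is that the frequencies do not appear in the constant.

\begin{lemma}[Mean square form]\label{lem:remez}
Let $g$ be the sum of a polynomial of degree at most $s$ and $r$ terms $a_le^{\ii\lambda_lt}$ with $\lambda_l\in\mathbb{R}$, and put $M=r+s$.
For every $E\subset[0,1]$ with $|E|>0$,
\[
|g(0)|^2\leq\left(\frac{2C_1}{|E|}\right)^{2M}\frac{2}{|E|}\int_E|g(t)|^2\dd t .
\]
\end{lemma}

\begin{proof}
Replace $t$ in the polynomial by $(e^{\ii\epsilon t}-1)/(\ii\epsilon)$.
This gives a sum of at most $M+1$ exponentials, which converges to $g$ uniformly on $[0,1]$ as $\epsilon\to0$.
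Hence $g$ satisfies \eqref{eq:nazarov}.
By Markov's inequality, $|g|^2\leq\frac{2}{|E|}\int_E|g|^2$ on a subset of $E$ of measure at least $|E|/2$.
Apply \eqref{eq:nazarov} to that subset.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:extra}}\label{app:main}

The idea is to compare SPRE with MRE for a larger index set that is chosen to suit the kernel.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $h=1$ and $k\in\cK_\kappa$.
There are at least $n+1-m=r+1$ indices $\ba\notin A$ with $|\ba|\leq n$.
List them as $\ba_1,\ba_2,\dots$ in non-increasing order of $w_\ba$, and put $B=A\cup\{\ba_1,\dots,\ba_r\}$.
Since $\mathbf{V}_B$ is invertible, there is a unique $v^B\in\cV$ that annihilates $\cP_B$.
The set $B$ depends on $k$, but it has only finitely many possible values.
Hence $\|v^B\|$ and $\|\mathbf{V}_B^{-1}\|$ are bounded in terms of $A$ and $X_n$ alone.

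For $l\leq r$, Lemma~\ref{lem:diag} and the minimality of $v^*$ give
\[
w_{\ba_l}v^*(\bx^{\ba_l})^2\lesssim\kappa\,Q(v^*)\leq\kappa\,Q(v^B)\lesssim\kappa\sum_{j>r}w_{\ba_j}v^B(\bx^{\ba_j})^2\lesssim\kappa\,w_{\ba_{r+1}}\leq\kappa\,w_{\ba_l}.
\]
Also $v^*(\bx^\ba)=0$ for $\ba\in A$.
The entries of $\mathbf{V}_B^\top\mathbf{u}$ are $\bo^\ba-v^*(\bx^\ba)$, $\ba\in B$, so they are all $O(\sqrt\kappa)$.
Thus $\Lambda\lesssim\sqrt\kappa$, and \eqref{eq:lebesgue} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extra}]
Here constants may depend on $k$ and $f$.
The hypothesis implies $q\leq n$, and there is a set $B$ as in Definition~\ref{def:gp}(ii) that contains $\{|\ba|<q\}$.
The corresponding $v^B$ satisfies $|\hat v^B(\bw)|\lesssim\|\bw\|^q$ by Taylor's theorem.
The posterior variance is therefore
\[
Q(v^*)\leq Q(v^B)=\int|\hat v^B(h\bw)|^2\rho(\bw)\dd\bw\lesssim h^{2q}.
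\]
Since $\min\{h|\omega|,1\}\geq h\min\{|\omega|,1\}$, the weights in Lemma~\ref{lem:diag} for $k(h\,\cdot,h\,\cdot)$ satisfy $w_\ba\gtrsim h^{2|\ba|}$. Hence
\begin{equation}\label{eq:moments}
|v^*(\bx^\ba)|\lesssim h^{q-|\ba|},\qquad|\ba|<q .
\end{equation}
Each monomial of degree less than $q$ thus contributes $O(h^q)$ to $v^*(f(h\,\cdot))$.
So does the rest of $f$, because $\Lambda$ is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matern}}\label{app:matern}

Let $Z=\{v:\sum_iv_i=0\}$, which contains $\cV$ and $\cC$, and put $\bb(v)=\sum_iv_i\bx_i$.
Constants may now depend on $\nu$.
The weights are unaffected by multiplying $Q$ by a positive scalar.
For $0<\nu<\infty$ and $\epsilon=h/\ell$, the form $Q$ is such a multiple of
\[
Q_\epsilon(v)=\int|\hat v(\bw)|^2\rho_\epsilon(\bw)\dd\bw,\qquad\rho_\epsilon(\bw)=(\epsilon^2+\|\bw\|^2)^{-\nu-d/2}.
\]

\begin{proof}[Proof of part (a)]
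Consider the property that, for some scalar $\gamma>0$ and with constants independent of $h$, $\ell$ and the amplitude,
\begin{equation}\label{eq:conditioned}
Q(v)\asymp\gamma\|v\|^2\quad\text{for all }v\in Z .
\end{equation}
It implies that $\|v^*\|\lesssim1$, by comparison with any fixed element of $\cV$.
It holds trivially for $\nu=0$.
It also holds on $\epsilon\geq\epsilon_0$, for any fixed $\nu>0$ and $\epsilon_0>0$, because the correlation matrix is positive definite, is continuous in $\epsilon$, and tends to the identity as $\epsilon\to\infty$.
It remains to treat small $\epsilon$.

Let $0<\nu<1$.
On $Z$ we have $|\hat v(\bw)|^2\lesssim\min\{1,\|\bw\|^2\}\|v\|^2$, which is integrable against $\rho_0$.
By dominated convergence, $Q_\epsilon$ tends on $Z$ to the positive definite form $\int|\hat v|^2\rho_0$.
Thus \eqref{eq:conditioned} holds for all $\epsilon$ when $\nu<1$.

Let $1\leq\nu<2$. For $v\in Z$,
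\[
|\hat v(\bw)|^2=\sum_{i,j}v_iv_j\cos(\bw\cdot(\bx_i-\bx_j))=(\bw\cdot\bb(v))^2+O(\|\bw\|^4\|v\|^2).
\]
By radial symmetry, $Q_\epsilon(v)=a_\epsilon\|\bb(v)\|^2+F_\epsilon(v)$, where
\[
a_\epsilon=\int_{\|\bw\|\leq1}\omega_1^2\rho_\epsilon(\bw)\dd\bw,\qquad F_\epsilon(v)=\int\left\{|\hat v(\bw)|^2-(\bw\cdot\bb(v))^2\,1_{\|\bw\|\leq1}\right\}\rho_\epsilon(\bw)\dd\bw .
\]
As $\epsilon\to0$ we have $a_\epsilon\to\infty$ because $\nu\geq1$, and $F_\epsilon\to F_0$ on $Z$ by dominated convergence because $\nu<2$.
Moreover $F_0(v)>0$ if $v\in Z\setminus\{0\}$ and $\bb(v)=\bo$.
It follows that $Q_\epsilon(v)\gtrsim\|v\|^2$ on $Z$ for small $\epsilon$.
Otherwise there would be $\epsilon_j\to0$ and unit vectors $v^{(j)}\to v$ with $Q_{\epsilon_j}(v^{(j)})\to0$, which forces $\bb(v)=\bo$ and $F_0(v)\leq0$.

Fix $v^0\in\cV$ minimising $\|\bb(v)\|$, so that $\bb(v^0)\cdot\bb(c)=0$ for all $c\in\cC$.
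For $c=v^*-v^0$, equation \eqref{eq:normal} gives
\[
\|c\|^2\lesssim Q_\epsilon(c)=-Q_\epsilon(v^0,c)=-F_\epsilon(v^0,c)\lesssim\|c\| .
\]
Hence $v^*$ is bounded, and \eqref{eq:lebesgue} applies.
\end{proof}

\begin{proof}[Proof of part (b)]
On the parabola, $\cP_A$ is spanned by $1,t^2,t^4$, so $X_6$ is unisolvent.
The residual is a Schwartz function, so it lies in the RKHS for each finite $\nu$.
It lies in the Gaussian RKHS because the functions $\bx^\ba e^{-\|\bx\|^2}$ form an orthogonal basis of that space.

\emph{Step 1: coordinates on $\cV$.}
A vector with zeroth entry $0$ acts on functions of $t$, and is determined by its values on $1,t,\dots,t^5$.
A basis $c^1,c^2,c^3$ of $\cC$ is given by $c^j(t^l)=\delta_{l,2j-1}$ for $0\leq l\leq5$. Then:
\begin{itemize}
\item $\bb(c^1)=(1,0)$ and $\bb(c^2)=\bb(c^3)=\bo$;
\item $c^2(x_1x_2)=\frac12$, while $c^3$ annihilates all quadratics in $\bx$;
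\item $c^3(x_2\|\bx\|^2)=c^3(x_2^3)=\frac18c^3(t^6)=\frac7{16}$.
\end{itemize}
The last equality holds because $c^3$ annihilates $\prod_{i=1}^6(t-\frac i6)=t^6-\frac72t^5+\cdots$.
Choose $v^0\in\cV$ with $v^0(x_1)=0$, which can be arranged by adding a multiple of $c^1$.
The polynomial $2x_2-1-x_1^2$ vanishes on $X_6$ and equals $-1$ at $\bo$, so $\bb(v^0)=(0,-\frac12)$.
Write $v^*=v^0+a_1c^1+a_2c^2+a_3c^3$.

\emph{Step 2: expansion of $Q$.}
Let $\rho$ be the radial spectral density of $k(h\,\cdot,h\,\cdot)$, and put
\[
W_j=\int\min\{\|\bw\|,1\}^{2j}\rho(\bw)\dd\bw,\qquad\vartheta=W_3/W_2 .
\]
By Cauchy--Schwarz, $W_2/W_1\leq\vartheta$.
Up to constants, $W_j$ is $h^{2j}$ for $j<\nu$, is $h^{2\nu}\log(1/h)$ for $j=\nu$, and is $h^{2\nu}$ for $j>\nu$.
Hence
\begin{equation}\label{eq:theta}
\vartheta\to0\ \text{ if }\nu\geq2,\qquad\vartheta=o(h)\ \text{ if }\nu>\tfrac52,\qquad\vartheta\asymp h^2\ \text{ if }\nu>3 .
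\end{equation}
Averaging over directions and using the Bessel expansion $J_0(z)=1-z^2/4+z^4/64+O(z^6)$, we have for bounded $\bx,\by$
\[
k(h\bx,h\by)=W_0-\tfrac14W_1\|\bx-\by\|^2+\tfrac1{64}W_2\|\bx-\by\|^4+O(W_3).
\]
So for fixed $v,v'\in Z$ we get $Q(v,v')=\frac12W_1\bb(v)\cdot\bb(v')+\frac1{64}W_2\Gamma(v,v')+O(W_3)$, where
\begin{align*}
\Gamma(v,v')={}&2v(\|\bx\|^2)v'(\|\bx\|^2)+4\sum_{j,l=1}^2v(x_jx_l)v'(x_jx_l)\\
&-4\bb(v)\cdot v'(\bx\|\bx\|^2)-4\bb(v')\cdot v(\bx\|\bx\|^2).
\end{align*}
By Step 1,
\begin{gather*}
Q(c^1)=\tfrac12W_1+O(W_2),\qquad Q(c^2)=\tfrac1{32}W_2+O(W_3),\qquad Q(v^0,c^3)=\tfrac7{512}W_2+O(W_3),\\
Q(c^2,c^3)=O(W_3),\qquad Q(c^3)=O(W_3),
\end{gather*}
and $Q(v^0,c^1)$, $Q(v^0,c^2)$, $Q(c^1,c^2)$ and $Q(c^1,c^3)$ are all $O(W_2)$.

\emph{Step 3: the normal equations.}
For small $h$, the equations $Q(v^*,c^j)=0$ for $j=1,2,3$ give respectively
\[
|a_1|\lesssim\vartheta(1+|a_2|+|a_3|),\qquad|a_2|\lesssim1+|a_1|+\vartheta|a_3|,\qquad1\lesssim|a_1|+\vartheta|a_2|+\vartheta|a_3| .
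\]
Since $\vartheta\to0$, the first two yield $|a_2|\lesssim1+\vartheta|a_3|$ and $|a_1|\lesssim\vartheta(1+|a_3|)$.
The third then yields $|a_3|\gtrsim1/\vartheta$.
Consequently $v^*/a_3\to c^3$, and
\[
e_h=|v^*(R(h\,\cdot))|=|a_3|\,h^3\left(\tfrac7{16}+o(1)\right)\gtrsim h^3/\vartheta .
\]
The three assertions now follow from \eqref{eq:theta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\begin{proof}
Take $h=1$ and put $M=r+s$.
If $M=0$ then $n=1$ and $\Lambda=1$, so assume $M\geq1$.
The perturbed points are almost surely distinct.
Some $m\times m$ minor of $\mathbf{V}_A$ is a polynomial in $(t_1,\dots,t_n)$ that is non-zero at $(1,\dots,1)$, so they are also almost surely unisolvent.

Suppose first that $\tau=0$.
Fix $i$ and condition on all $t_j$ with $j\neq i$.
Let $g_\Omega(t)$ be the determinant $\Delta_0(\Omega)$ with $\bx_i$ replaced by $t\bz_i$, and put $G(t)=\int|g_\Omega(t)|^2\dd\mu^{\otimes r}(\Omega)$.
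The function $G$ does not depend on $t_i$.
Since $|g_\Omega(0)|=|\Delta_i(\Omega)|$, Lemma~\ref{lem:det} states that
\[
u_i^2\leq G(0)/G(t_i).
\]
Hence, for $\lambda>0$, the event $|u_i|>\lambda$ implies that $t_i$ lies in $E=\{t\in[0,1]:G(t)<G(0)/\lambda^2\}$.

Suppose that $|E|>0$, so that $G(0)>0$.
Expansion along row $i$ shows that each $g_\Omega$ has the form required in Lemma~\ref{lem:remez}, with frequencies $\bw_l\cdot\bz_i$.
Integrating the inequality of that lemma over $\Omega$ gives
\[
G(0)\leq\left(\frac{2C_1}{|E|}\right)^{2M}\frac2{|E|}\int_EG(t)\dd t\leq\left(\frac{2C_1}{|E|}\right)^{2M}\frac{2\,G(0)}{\lambda^2}.
\]
Thus $|E|\leq3C_1\lambda^{-1/M}$ in all cases.
The density of $t_i$ is at most $1/\eta$, so
\begin{equation}\label{eq:tail}
\mathbb{P}(|u_i|>\lambda)\leq3C_1\eta^{-1}\lambda^{-1/M}.
\end{equation}

If $\tau>0$, replace the nugget by $\tau^2\exp(-N\|\bx-\by\|^2)$.
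The resulting kernel satisfies \eqref{eq:tail}.
As $N\to\infty$, its matrix on $\bx_0,\dots,\bx_n$ converges almost surely to that of $k$, and so do its weights.
By Fatou's lemma, \eqref{eq:tail} holds for $k$.
Now set $C_0=3C_1$ and $\lambda=(C_0n/(\eta\delta))^M$.
A union bound gives $\Lambda\leq n\lambda$ with probability at least $1-\delta$, which proves \eqref{eq:random}.

For sharpness, first let $d=1$ and $A=\{0,\dots,s\}$, so that $M=n-1$.
Take $\eta\leq\frac12$, distinct $z_i\in[1-\eta,1]$, and the Gaussian kernel.
By \eqref{eq:moments} with $q=n$, each $u_i$ converges almost surely, as $h\to0$, to the Lagrange weight $\prod_{j\neq i}x_j/(x_j-x_i)$.
Since $x_j\geq\frac14$ and $|x_j-x_i|\leq2\eta$, each of these $n\geq2$ limits has modulus at least $(8\eta)^{-M}$.
So $\mathbb{P}(\Lambda\geq(8\eta)^{-M})\to1$.
For $m>s+1$, add $m-s-1$ new coordinates.
For each one, add its linear monomial to $A$ and add one design point on its axis.
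Exactness forces the new points to have weight zero, so neither $M$ nor $\Lambda$ changes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\begin{proof}
For $B\in\mathcal{A}$, let $p_B=\sum_{\ba\in A\setminus B}\beta_\ba\bx^\ba$.
If $p_B\neq0$, let $q_B$ be its non-zero homogeneous part of lowest degree, and call that degree $j_B$.
We require, for every $B\in\mathcal{A}$, that
\begin{enumerate}
\item[(1)] $X_n$ is in general position for $B$;
\item[(2)] each $X_n\setminus\{\bx_i\}$ is $\cP_B$-unisolvent;
\item[(3)] if $p_B\neq0$, then $q_B$ does not agree on $X_n$ with any element of $\cP_B$.
\end{enumerate}
For linearly independent polynomials $g_1,\dots,g_N$, the determinant $\det[g_j(\by_i)]$ is a non-zero polynomial in $\by_1,\dots,\by_N$.
Since $|B|+1\leq n$ and $q_B\notin\cP_B$, these finitely many requirements all hold off the zero set of one non-zero polynomial.
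Below, constants depend only on $X_n$, $\mathcal{A}$, $p$ and $\nu$.

\emph{Step 1: the criterion measures a least squares residual.}
Let $\mathbf{f}=(f(h\bx_i))_{i=1}^n$, and let $\mathbf{K}$ be the matrix of $k_\theta$ on $X_n^h$.
Let the columns of $\mathbf{N}$ be an orthonormal basis of the null space of $\mathbf{V}_B^\top$.
Then $D_B=\|\mathbf{N}^\top\mathbf{f}\|$ is the distance from $\mathbf{f}$ to the column space of $\mathbf{V}_B$.
By (2), no row of $\mathbf{N}$ is zero.

The $i$th leave-one-out error is $\mathbf{c}^\top\mathbf{f}$, where $\mathbf{c}$ minimises $\mathbf{c}^\top\mathbf{K}\mathbf{c}$ subject to $\mathbf{V}_B^\top\mathbf{c}=\bo$ and $c_i=1$, and the minimum is $\sigma_i^2$.
With $\mathbf{H}=\mathbf{N}(\mathbf{N}^\top\mathbf{K}\mathbf{N})^{-1}\mathbf{N}^\top$, solving this problem gives
\[
\sigma_i^2=1/H_{ii},\qquad f(h\bx_i)-\mu_i=(\mathbf{H}\mathbf{f})_i/H_{ii}.
\]
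Since $\nu<1$, \eqref{eq:conditioned} shows that all eigenvalues of $\mathbf{N}^\top\mathbf{K}\mathbf{N}$ are comparable to $\gamma$, uniformly in $h$ and $\theta$.
So $H_{ii}\asymp1/\gamma$ and $\|\mathbf{H}\mathbf{f}\|\asymp D_B/\gamma$.
The sum that defines $L(B)$ therefore lies between
\[
\frac n2\log\gamma+\frac{D_B^2}{C\gamma}-C\qquad\text{and}\qquad\frac n2\log\gamma+\frac{CD_B^2}{\gamma}+C .
\]
As the amplitude varies, $\gamma$ takes every positive value.
Hence $L(B)=n\log D_B+O(1)$, with $L(B)=-\infty$ exactly when $D_B=0$.
From $L(\hat A)\leq L(A)$ we conclude that
\begin{equation}\label{eq:selected}
D_{\hat A}\lesssim D_A\leq\sqrt n\,\res .
\end{equation}

\emph{Step 2: omitted terms are no larger than the residual.}
Put $B=\hat A$ and suppose that $p_B\neq0$.
Then $p_B(h\bx_i)=h^{j_B}(q_B(\bx_i)+O(h))$.
By (3), the vector $(p_B(h\bx_i))_i$ has distance $\gtrsim h^{j_B}$ from the column space of $\mathbf{V}_B$ for $h\leq h_0$, and one $h_0$ serves for all of $\mathcal{A}$.
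On the other hand, $f-R-p_B\in\cP_B$, so this distance is at most $D_B+\sqrt n\,\res$.
By \eqref{eq:selected},
\begin{equation}\label{eq:omitted}
\|p_B\|_{\infty,X_n^h}\lesssim h^{j_B}\lesssim\res .
\end{equation}
Whether or not $p_B=0$, the function $f$ therefore has an expansion \eqref{eq:expansion} with index set $\hat A$ whose residual $p_B+R$ is $O(\res)$ on $X_n^h$.
Theorem~\ref{thm:main}, with the largest of its constants over $\mathcal{A}$, gives the error bound.

Finally, if $\beta_\ba\neq0$ and $\ba\notin\hat A$, then $j_{\hat A}\leq|\ba|$, and \eqref{eq:omitted} gives $h^{|\ba|}\lesssim\res$.
This is impossible for small $h$ when $\res=o(h^{|\ba|})$.
\end{proof}

\end{document}
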